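\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theenumi}{\alph{enumi}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\title[Recurrent Plastic Networks]{Stochastic Models of Recurrent Plastic Networks: Existence and Explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under Spike-Timing Dependent Plasticity (STDP), the weight of a synapse is a functional of the spike trains of the two neurons it connects. Robert and Vignoud represented such rules by \emph{plasticity kernels} and proved that the resulting process is well defined for one synapse with a Poisson input. We study finite directed networks, in which spikes and weights can reinforce each other along cycles.

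We prove an existence and uniqueness theorem that contains theirs, together with a converse. Suppose that the graph has a cycle, that the neurons on cycles share an activation function $\beta$ and a drop of potential $g$ satisfying monotonicity conditions, that the synapses on cycles have a common polynomial order of growth $q>0$, and that the initial state allows spikes to circulate. The process is then almost surely defined for all times if and only if
\[
\int_1^\infty\frac{\diff g(x)}{[(1+g(x))\beta(x)]^{q/(q+1)}}
+\int_1^\infty\frac{\diff x}{[x\beta(x)]^{(q+1)/(q+2)}}=+\infty.
\]
The methods are applied to classical STDP rules. In particular, two neurons with linear activation, full reset and additive Hebbian all-to-all STDP can emit infinitely many spikes in finite time. The single-synapse theorem therefore does not extend to networks under its original assumptions.
\end{abstract}

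\maketitle
\tableofcontents

\section{Introduction}

Learning is thought to rest on lasting changes in the strength of synapses. These changes are triggered by spikes, and they modify in turn the rate at which spikes are produced. When the connections form a cycle, the two mechanisms feed each other: stronger synapses make the neurons fire faster, and faster firing can strengthen the synapses further.

For a stochastic model of such a network, the first question is whether this feedback produces infinitely many spikes in a bounded time interval. This event is called an \emph{explosion}. It has to be excluded before equilibria or scaling limits can be discussed.

\subsection{The State of a Plastic Network}

We work in the framework of Robert and Vignoud~\cite{RV}. A neuron $i$ is described by its \emph{membrane potential} $X_i$, which decays exponentially between spikes. At potential $x$ the neuron fires at rate $\beta_i(x)$, and its potential then drops by $g_i(x)$. A spike of neuron $j$ adds the \emph{synaptic weight} $W_{(j,i)}$ to the potential of each neuron $i$ to which $j$ is connected.

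The weight follows a differential equation driven by filtered functionals of the two spike trains. For the usual additive rules, its speed after $n$ spikes is at most of order $n^q$. Here $q=1$ for nearest neighbor rules, $q=2$ for all-to-all rules and $q=3$ for triplet rules.

\subsection{Existence Results in the Literature}

The closest result is Theorem~4 of~\cite{RV}. It gives existence and uniqueness for one synapse with a Poisson input, for arbitrary kernels and with no growth condition on $\beta$. There is no feedback in that model. Section~1.5 of~\cite{RV} states, without proof, that the theorem can be extended to networks.

Networks with fixed weights are better understood. De~Masi, Galves, L\"ocherbach and Presutti~\cite{DGLP} construct a mean-field network with full reset without restricting the growth of the firing rate. See also Fournier and L\"ocherbach~\cite{FL}. For Hawkes processes with Lipschitz rates, see Br\'emaud and Massouli\'e~\cite{BM} and Delattre, Fournier and Hoffmann~\cite{DFH}.

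Recurrent networks with STDP are studied by Borovkov, Decrouez and Gilson~\cite{BDG}, with finitely many values for the weights, and by Helson~\cite{H} and Helson, Tanr\'e and Veltz~\cite{HTV}, with binary neurons. Short-term plasticity is considered in~\cite{GLPP,CLS}. Papageorgiou~\cite{P} proves non-explosion for an infinite reinforced network with Lipschitz rates and bounded synaptic increments. We know of no earlier necessary and sufficient condition for STDP networks in which both the rates and the weights are unbounded.

\subsection{Contributions}

Section~\ref{sec:model} introduces the model and states the main result, Theorem~\ref{th:main}. This is the integral test of the abstract. It applies when the neurons on cycles are identical and monotone, the synapses on cycles have a common order $q>0$, and the initial state is active. For a full reset and $q=1$, the test reads $\int^\infty \diff x/\sqrt{x\beta(x)}=\infty$. This is equivalent to the condition of Keller~\cite{K} and Osserman~\cite{O} for the absence of blow-up in $w''=\beta(w)$.

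Each direction is proved in greater generality. Theorem~\ref{th:exist} in Section~\ref{sec:exist} gives existence and uniqueness for networks with different neurons and rules, weights of either sign, and no monotonicity. Growth conditions are needed only on synapses lying on cycles and on their targets, so Theorem~4 of~\cite{RV} is a special case. The proof builds on an idea used for fixed weights in~\cite{DGLP,FL}: spikes consume potential, so that many of them must be emitted from moderate potentials.

Theorem~\ref{th:explo} in Section~\ref{sec:explo} shows that one active cycle of monotone neurons with finite integrals can cause an explosion, provided that its synapses satisfy the corresponding lower bound and that it receives no recurrent inhibition. The proof uses a Lyapunov function, as is classical for Markov chains~\cite{MP}. Our process need not be Markov, and the function is built by following a signal around the cycle.

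Section~\ref{sec:examples} treats classical STDP rules. It also gives a network of two neurons that satisfies the assumptions of~\cite{RV} and explodes.

The results have the following limits. Explosion is obtained with positive probability, not with probability one. For heterogeneous networks, Theorems~\ref{th:exist} and~\ref{th:explo} do not decide every case. For the Hebbian all-to-all and nearest neighbor symmetric rules with depression, and for the triplet rule, the existence theorem applies on any finite graph, but we prove the converse only on rings with full reset.

\section{Models of Plastic Networks}\label{sec:model}

\subsection{Definitions and Notations}

The network is a finite directed graph $(V,E)$ without edges of the form $(i,i)$. The \emph{target} of a synapse $e=(j,i)$ is the neuron $i$. A neuron or a synapse is \emph{recurrent} if it lies on a directed cycle. A \emph{component} is a strongly connected component $H\subset V$, and $E_H$ is the set of synapses with both ends in $H$.

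A \emph{pair of trains} $m=(m_1,m_2)$ consists of two locally finite simple point measures on $(0,\infty)$ without a common point. They represent pre- and post-synaptic spikes. The pair is \emph{alternating} if its successive points belong alternately to the two trains. We use two counting functions:
\begin{itemize}
\item $N_m(t)=(m_1+m_2)((0,t])$ is the number of spikes;
\item $A_m(t)$, the number of \emph{pairings}, is the largest $n$ for which there are $u_1<v_1<\dots<u_n<v_n\le t$ with the $u_l$ in $m_1$ and the $v_l$ in $m_2$.
\end{itemize}
As in~\cite{RV}, a \emph{plasticity kernel} $\Gamma$ maps $m$ measurably to a positive Radon measure on $\R_+$, whose restriction to $[0,t]$ depends only on the restriction of $m$ to $[0,t]$.

We write $x^+=\max(x,0)$, and $f\asymp h$ if $f/h$ is bounded above and away from zero near $+\infty$.

\subsection{The Plasticity Process}

Let $\cP_i$, $i\in V$, be independent Poisson processes of rate $1$ on $\R_+^2$. The spike train of neuron $i$ is
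\[
\cN_i(\diff t)=\cP_i\bigl((0,\beta_i(X_i(t-))],\diff t\bigr).
\]
A spike of $i$ at time $t$ is said to be emitted \emph{from} the potential $X_i(t-)$. A deterministic initial state is fixed. For $i\in V$, $e=(j,i)\in E$ and $a\in\{p,d\}$, the equations are
\begin{equation}\label{eq:syst}
\begin{cases}
\displaystyle \diff X_i(t)=-X_i(t)\diff t+\sum_{l:(l,i)\in E}W_{(l,i)}(t)\cN_l(\diff t)-g_i(X_i(t-))\cN_i(\diff t),\\
\diff\Omega_{e,a}(t)=-\alpha\Omega_{e,a}(t)\diff t+\Gamma_{e,a}(\cN_j,\cN_i)(\diff t),\\[1mm]
\diff W_e(t)=M_e(\Omega_{e,p}(t),\Omega_{e,d}(t),W_e(t))\diff t.
\end{cases}
\end{equation}
Here $\alpha>0$, $\Omega_{e,a}(0)\ge0$, and $\Gamma_{e,p}$, $\Gamma_{e,d}$ are the kernels for potentiation and depression. An external Poisson input is a neuron with constant $\beta_i$ and no incoming synapse.

\medskip
\noindent\textbf{Assumptions B.} The following conditions hold throughout the paper.
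\begin{enumerate}
\item \textsc{Activation.} The function $\beta_i:\R\to\R_+$ is Borel, and $\beta_i^*(x)=\sup_{y\le x}\beta_i(y)$ is finite for all $x$.
\item \textsc{Drop of Potential.} The function $g_i$ is Borel and $x-g_i(x)\le x^+$ for all $x$.
\item \textsc{Weights.} When driven by any pair of trains $m$, the last two equations of~\eqref{eq:syst} have a unique solution on $\R_+$. The weight $w_e[m]$ is continuous, and $w_e[m](t)$ is a measurable function of the restriction of $m$ to $[0,t]$.
\end{enumerate}
Conditions (a) and (b) are weaker than their counterparts in Assumptions~A of~\cite{RV}. Condition (c) is the form in which the assumption on $M$ is used there.

The process is constructed spike by spike, as in~\cite{RV}. Suppose that it is defined up to the $n$th spike time $s_n$, with $s_0=0$. Then $s_{n+1}$ is the first time after $s_n$ at which some $\cP_i$ has a point under the curve $t\mapsto\beta_i(X_i(s_n)\ee^{-(t-s_n)})$. These curves are bounded. Hence, almost surely, $s_n<s_{n+1}\le\infty$, and only one neuron fires at a time. The weights up to $s_{n+1}$ are given by Assumption~B-c, and they determine the jump.

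This defines an adapted c\`adl\`ag solution on $[0,T_\infty)$, where $T_\infty=\lim s_n$. A \emph{global solution} is an adapted c\`adl\`ag solution on $\R_+$ with locally finite spike trains. By induction, it must agree with the above construction up to every $s_n$. A global solution therefore exists if and only if $T_\infty=\infty$ almost surely, and it is then unique.

Since $\cP_i$ has finitely many points in $(0,\beta_i^*(c)]\times(0,T]$, the following holds almost surely.
\begin{equation}\label{eq:low}
\parbox{0.85\textwidth}{If $T_\infty<\infty$ then, for every $c\in\R$, only finitely many spikes are emitted from potentials at most $c$.}
\end{equation}

\subsection{Classes of Synapses and of Neurons}

\begin{definition}[Order of a Synapse]
A synapse $e$ has \emph{upper order} $q\ge0$ if for every $T>0$ there is a constant $C$ such that, for all pairs of trains $m$,
\begin{equation}\label{eq:upper}
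w_e[m](t)\le C+C\int_0^tN_m(s)^q\diff s,\qquad t\le T.
\end{equation}
It has \emph{lower order} $q>0$ if there are $\delta,c,C>0$ such that, for all pairs of trains $m$,
\begin{equation}\label{eq:lower}
w_e[m](t)\ge W_e(0)-Ct+c\int_0^tA_m(s)^q\diff s,\qquad t\le\delta.
\end{equation}
It has \emph{order} $q$ if both properties hold.
\end{definition}

These are deterministic properties of a single synapse. They are checked for classical rules in Section~\ref{sec:examples}.

\begin{definition}[Neurons and Initial States]\
\begin{enumerate}
\item A neuron $i$ is a \emph{reset neuron} if $x-g_i(x)$ is bounded above. It has a \emph{full reset} if $g_i(x)=x$ for $x\ge0$.
\item It is \emph{monotone} if $\beta_i$, $g_i$ and $x\mapsto x-g_i(x)$ are non-decreasing on $\R_+$, and $\beta_i>0$ on $(0,\infty)$.
\item The initial state is \emph{active} on a cycle if, for each synapse $e=(j,i)$ of the cycle, $X_i(0)\ge0$, $\beta_i(X_i(0))>0$ and $W_e(0)>g_i(0)$.
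\end{enumerate}
\end{definition}

For a monotone neuron, $g_i$ is non-negative and $1$-Lipschitz on $\R_+$. Full resets, proportional resets and constant drops are all allowed.

\subsection{The Integral Test}

For a monotone neuron with functions $(\beta,g)$ and for $q>0$, set
\[
I_q(\beta,g)=\int_1^\infty\frac{\diff g(x)}{[(1+g(x))\beta(x)]^{q/(q+1)}}
+\int_1^\infty\frac{\diff x}{[x\beta(x)]^{(q+1)/(q+2)}}.
\]

\begin{theorem}\label{th:main}
Assume that the graph has a cycle, that the recurrent neurons are monotone with the same functions $(\beta,g)$, that the recurrent synapses have order $q>0$, and that the initial state is active on every cycle.

Then the system~\eqref{eq:syst} has a global solution, necessarily unique, if and only if $I_q(\beta,g)=\infty$. If $I_q(\beta,g)<\infty$, then $\P(T_\infty\le t)>0$ for every $t>0$.
\end{theorem}

The proof is completed at the end of Section~\ref{sec:explo}. It uses a discrete form of the test, which makes sense without monotonicity. A spike of $i$ emitted from $x$ lowers $X_i^+$ by
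\[
\bar g_i(x)=x^+-(x-g_i(x))^+.
\]
This equals $\min(x,g_i(x))$ for $x\ge0$, and $0$ for $x<0$. With the convention $n/0=\infty$, define
\begin{equation}\label{eq:Delta}
\Delta_{i,q}(n)=\inf_{x\in\R}\left(\frac{n}{\beta_i(x)}+\frac{\bar g_i(x)}{n^q}+\frac{x^+}{n^{q+1}}\right).
\end{equation}
Informally, this is the time needed to go from $n$ to $2n$ spikes. The first term is the time taken by $n$ spikes at potential $x$. The other two are the times that a weight growing at speed $n^q$ needs to compensate one drop, and to lift the potential to $x$ in $n$ steps.

\begin{lemma}[Discrete Form of the Test]\label{lem:series}
For a monotone neuron $i$ with functions $(\beta,g)$ and for $q>0$, the following properties are equivalent.
\begin{enumerate}
\item $I_q(\beta,g)<\infty$.
\item There is a non-decreasing sequence $(x_k)_{k\ge0}$ in $[1,\infty)$ such that
\[
\sum_k\left(\frac{2^k}{\beta(x_k)}+\frac{g(x_k)}{2^{qk}}+\frac{x_k}{2^{(q+1)k}}\right)<\infty.
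\]
\item $\sum_k\Delta_{i,q}(2^k)<\infty$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{ap:series}.

\section{Non-Explosive Networks}\label{sec:exist}

\begin{definition}
A \emph{cut} of a component $H$ is a set $F\subset E_H$ such that $E_H\setminus F$ contains no cycle, and the target of every synapse of $E_H\setminus F$ is a reset neuron.
\end{definition}

The set $E_H$ is always a cut. In a network of reset neurons, a cut is any subset of $E_H$ that meets all the cycles of $H$.

\begin{theorem}[Existence and Uniqueness]\label{th:exist}
Assume that each component with more than one neuron has a cut $F$ with one of the following properties.
\begin{enumerate}
\item Each $e\in F$ has an upper order $q_e>0$, and
\[
\sum_{k\ge0}\ \min_{e=(j,i)\in F}\Delta_{i,q_e}(2^k)=\infty.
\]
\item Each $e\in F$ has upper order $0$. Moreover, there is a positive non-decreasing function $\beta$ on $\R_+$, with $\int^\infty\diff x/\beta(x)=\infty$, such that each target $i$ of $F$ satisfies $\lim_{x\to\infty}g_i(x)=\infty$ or $\beta_i\le\beta$ on $\R_+$.
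\end{enumerate}
Then the system~\eqref{eq:syst} has a unique global solution.
\end{theorem}

Only Assumptions~B are imposed on the synapses outside the cuts. For an acyclic graph there is nothing to check, and the graph with one synapse gives Theorem~4 of~\cite{RV}.

The proof is carried out on each sample path. The only probabilistic inputs are Property~\eqref{eq:low} and the next estimate, whose uniformity allows $u$ and $J$ to be random.

\begin{lemma}[Poisson Rectangles]\label{lem:poisson}
Almost surely, for all integers $T,R\ge1$, the following holds for all large $k$. For every $i\in V$, $u>0$ and interval $J\subset[0,T]$ of length $|J|\le1$,
\[
\cP_i((0,u]\times J)\ge\frac{2^k}{R}\quad\Longrightarrow\quad\frac{2^k}{u}\le32R\max(|J|,2^{-k}).
\]
\end{lemma}

\begin{proof}
For integers $0\le l\le k$ and $0\le r\le T2^l$, consider the rectangle
\[
\bigl(0,2^{k+l}/(16R)\bigr]\times\bigl[r2^{-l},(r+2)2^{-l}\bigr].
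\]
Its area is $2^k/(8R)$. By Chernoff's bound, it contains at least $2^k/R$ points of $\cP_i$ with probability at most $(\ee/8)^{2^k/R}$. There are at most $(k+1)(T2^k+1)$ such rectangles. By the Borel--Cantelli lemma, for large $k$ each of them contains fewer than $2^k/R$ points of each $\cP_i$.

Let $s=\max(|J|,2^{-k})$ and choose $0\le l\le k$ with $s\le2^{-l}<2s$. If $2^k/u>32Rs$, then $u<2^{k+l}/(16R)$, so $(0,u]\times J$ lies in one of the rectangles.
\end{proof}

\subsection{The Approach to an Explosion}\label{sec:approach}

Fix a sample path with $T_\infty<\infty$ on which Property~\eqref{eq:low} and Lemma~\ref{lem:poisson} hold. Among the components that emit infinitely many spikes, choose one, $H$, which cannot be reached from any of the others. There is $t_*<T_\infty$ after which $H$ receives no spike from outside.

The component $H$ has at least two neurons. Otherwise the positive part of the potential of its only neuron would be non-increasing after $t_*$, contradicting~\eqref{eq:low}.

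Let $t_k$ be the time of the $2^k$th spike of $H$, and set
\[
J_k=(t_k,t_{k+1}],\qquad\sigma_k=t_{k+1}-t_k,\qquad\overline W_{e,k}=1+\sup_{t\le t_{k+1}}W_e(t)^+.
\]
The interval $J_k$ contains $2^k$ spikes of $H$, and $\sum_k\sigma_k<\infty$.

\begin{lemma}[Bottleneck]\label{lem:key}
Let $F$ be a cut of $H$. There is a finite $R$, depending on the sample path, with the following property. For every large $k$ there are a synapse $e_k\in F$, with target $i_k$, and a potential $x_k\in\R$ such that
\begin{equation}\label{eq:key}
\frac{2^k}{\beta_{i_k}(x_k)}\le R(\sigma_k+2^{-k}),\qquad
\bar g_{i_k}(x_k)\le R\,\overline W_{e_k,k},\qquad
x_k^+\le R\,2^k\,\overline W_{e_k,k}.
\end{equation}
In particular $x_k\to+\infty$.
\end{lemma}

\begin{proof}
Number the neurons of $H$ from $1$ to $\ell$ so that $j<i$ for every $(j,i)\in E_H\setminus F$. Take $k$ large, with $t_k>t_*$ and $\sigma_k\le1$. Let $n_j$ be the number of spikes of $j$ in $J_k$, and let $i=i_k$ maximize $(8\ell)^{-j}n_j$. Some $n_j$ is at least $2^k/\ell$, so
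\begin{equation}\label{eq:select}
n_i\ge\eps2^k\quad\text{with }\eps=\frac{1}{\ell(8\ell)^{\ell}},\qquad\text{and}\qquad\sum_{j<i}n_j\le\frac{n_i}{8}.
\end{equation}
Let $w$ be the maximum of $\overline W_{e,k}$ over the synapses of $F$ with target $i$, and let $e_k$ attain it. Set $w=0$ if there is no such synapse. We show that $w\ge1$, and that at least $n_i/2$ spikes of $i$ in $J_k$ are emitted from potentials satisfying the last two bounds of~\eqref{eq:key}.

\smallskip
\emph{Case 1: $i$ is not a reset neuron.} All synapses of $E_H$ with target $i$ belong to $F$, and there is at least one, so $w\ge1$. On $(t_*,t_{k+1}]$, the process $X_i^+$ increases only when $i$ receives a spike, and then by at most $w$. Hence both its supremum on this interval and the sum of its downward jumps are at most
\[
X_i(t_*)^++2^{k+1}w\le3\cdot2^kw,
\]
for large $k$. By Markov's inequality and~\eqref{eq:select}, at least $n_i/2$ spikes of $i$ in $J_k$ are emitted from potentials $x$ with $\bar g_i(x)\le6w/\eps$. They also satisfy $x^+\le3\cdot2^kw$.

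\smallskip
\emph{Case 2: $i$ is a reset neuron.} Let $c_i=\sup_x(x-g_i(x))^+$. Consider the $n_i-1$ open intervals between consecutive spikes of $i$ in $J_k$. By~\eqref{eq:select}, at most $n_i/8$ of them contain a spike of a neuron $j<i$, and at most $n_i/8$ of them contain more than $8/\eps$ spikes of $H$. For large $k$, at least $n_i/2$ intervals remain.

In each remaining interval, $X_i$ starts at a value at most $c_i$ and receives at most $8/\eps$ spikes, all through $F$. The spike that ends the interval is thus emitted from a potential $x$ with
\[
\bar g_i(x)\le x^+\le c_i+8w/\eps.
\]
Since $n_i\ge\eps2^k$, Property~\eqref{eq:low} excludes $w=0$ for large $k$. Hence $w\ge1$, and the right-hand side is at most $(c_i+8/\eps)w$.

\smallskip
In both cases, let $x_k$ maximize $\beta_i$ among the potentials of the selected spikes. These spikes give at least $\eps2^{k-1}$ points of $\cP_i$ in $(0,\beta_i(x_k)]\times J_k$. Lemma~\ref{lem:poisson} yields the first bound of~\eqref{eq:key}. It follows that $\beta_{i_k}(x_k)\to\infty$, so $x_k\to+\infty$ by Assumption~B-a.
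\end{proof}

\subsection{Proof of Theorem~\ref{th:exist}}

Suppose that $\P(T_\infty<\infty)>0$. Take a sample path and a component $H$ as above, and apply Lemma~\ref{lem:key} to the cut $F$ given by the hypothesis. Constants may depend on the sample path.

In case (a), Relation~\eqref{eq:upper} gives, for $e\in F$,
\[
2^{-q_ek}\,\overline W_{e,k}\le C2^{-q_ek}+C\sum_{l\le k}2^{-q_e(k-l)}\sigma_l.
\]
This is summable in $k$, because $q_e>0$ and $\sum_l\sigma_l<\infty$. Taking $x=x_k$ in~\eqref{eq:Delta}, we get
\[
\Delta_{i_k,q_{e_k}}(2^k)\le R(\sigma_k+2^{-k})+2R\sum_{e\in F}2^{-q_ek}\,\overline W_{e,k}
\]
for large $k$. The remaining terms of the series in (a) are finite, since $\beta_{i_k}$ is not identically zero. This series therefore converges, a contradiction.

In case (b), the $\overline W_{e,k}$, $e\in F$, are bounded by a constant $C$. Thus $\bar g_{i_k}(x_k)$ is bounded while $x_k\to\infty$. For large $k$, the function $g_{i_k}$ therefore does not tend to infinity, and $\beta_{i_k}(x_k)\le\beta(RC2^k)$. By~\eqref{eq:key}, $\sum_k2^k/\beta(RC2^k)<\infty$. This contradicts $\int^\infty\diff x/\beta(x)=\infty$. \qed

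\section{Explosive Networks}\label{sec:explo}

In this section we fix a cycle $1\to2\to\dots\to L\to1$ of $L\ge2$ distinct neurons. Its synapses are denoted by $e_i=(i-1,i)$, with indices modulo $L$.

\begin{theorem}[Explosion]\label{th:explo}
Assume the following.
\begin{enumerate}
\item For $1\le i\le L$, neuron $i$ is monotone, $e_i$ has a lower order $q_i>0$, and $I_{q_i}(\beta_i,g_i)<\infty$.
\item The initial state is active on the cycle.
\item For some $\delta>0$, every other recurrent synapse $e$ with its target on the cycle satisfies $w_e[m]\ge0$ on $[0,\delta]$, for all $m$.
\end{enumerate}
Then $\P(T_\infty\le t)>0$ for every $t>0$.

If the $e_i$ are the only synapses of their component and the neurons of the cycle have a full reset, it is enough that Relation~\eqref{eq:lower} holds for alternating pairs of trains.
\end{theorem}

Let $A_i(s)$ be the number of pairings of $(\cN_{i-1},\cN_i)$ up to time $s$. Since $W_{e_i}(0)>g_i(0)$, we can fix $c>0$ and $0<\delta\le\min(t,1)$ such that (c) holds and
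\begin{equation}\label{eq:Wlow}
W_{e_i}(s)>g_i(0)+c\int_0^sA_i(u)^{q_i}\diff u,\qquad s<\min(\delta,T_\infty).
\end{equation}

\subsection{Test Functions}

For each neuron $i$ of the cycle, let $(x_{i,k})_k$ be the sequence of Lemma~\ref{lem:series}(b). Define
\begin{gather*}
b_{i,k}=\max_{l\le k}\bigl(1+g_i(x_{i,l})+2^{-l}x_{i,l}\bigr),\qquad v_{i,k}=8Lb_{i,k},\\
\rho_k=\sum_{i=1}^L\frac{2^k}{\beta_i(x_{i,k})},\qquad\tau_k=\max_{1\le i\le L}\frac{v_{i,k+1}}{c\,2^{q_ik}}.
\end{gather*}
The number $v_{i,k}$ is the weight required at stage $k$ of the proof, and $\tau_k$ is a time sufficient to reach the next required weight. Bounding the maximum in $b_{i,k}$ by a sum shows that $\sum_k2^{-q_ik}b_{i,k}<\infty$. Hence $(\rho_k)$ and $(\tau_k)$ are summable.

Fix $k_0$ so large that $\eta=\sum_{k\ge k_0}(\rho_k+\tau_k)$ satisfies
\begin{equation}\label{eq:eta}
\eta\le\frac1{24L}\qquad\text{and}\qquad4(2L+3)\,\eta\left(\frac2\delta+\sum_{i=1}^L\beta_i^*(0)\right)\le\frac12.
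\end{equation}
For $k\ge k_0$, set
\[
h_{i,k}(y)=\frac{\ind{y<x_{i,k}}}{\beta_i(\max(y,x_{i,k_0}))},\qquad
f_{i,k}(x)=\frac1{v_{i,k}}\int_{x+b_{i,k}}^\infty h_{i,k}(y)\diff y.
\]
Both functions are non-negative and non-increasing on $\R$, and $f_{i,k}$ is Lipschitz.

\begin{lemma}\label{lem:test}
With the index $i$ omitted, the following properties hold for $k\ge k_0$.
\begin{enumerate}
\item For $x>0$, $\ \beta(x)\bigl[f_k(x-g(x))-f_k(x)\bigr]\le1/(8L)$.
\item For $x\ge x_{k_0}$, $\ \beta(x)\bigl[f_k(x-g(x))-f_k(x-v_k)\bigr]\le-\frac12\ind{x<x_k}$.
\item Along the flow $\dot x=-x$, the quantities $f_k(x)$ and $f_k(x-v_k)$ increase at speed at most $3\eta$.
\item $f_{k+1}\le f_k+2^{k+1}/\beta(x_k)$ on $\R$, and $f_{k_0}\le2^{k_0}/\beta(x_{k_0})$ on $[-g(0),\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x\ge x_k$, then $x-g(x)+b_k\ge x_k-g(x_k)+b_k\ge x_k$. Hence $f_k(x-g(x))=0$, which gives (a) and (b) in this case.

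If $0<x<x_k$, then $0\le g(x)\le b_k$. Since $h_k$ is non-increasing,
\begin{align*}
f_k(x-g(x))-f_k(x)&\le\frac1{v_k}\int_x^{x+b_k}h_k(y)\diff y\le\frac{h_k(x)}{8L},\\
f_k(x-v_k)-f_k(x-g(x))&\ge\frac1{v_k}\int_{x-v_k+b_k}^xh_k(y)\diff y\ge\frac{h_k(x)}2.
\end{align*}
We have $\beta(x)h_k(x)\le1$, with equality when $x_{k_0}\le x<x_k$. This proves (a) and (b).

The speed in (c) is, for almost every time, $xh_k(y)/v_k$ with $y=x+b_k$ or $y=x-v_k+b_k$. In both cases $x\le v_k+y^+$, so the speed is at most $h_k(y)+y^+h_k(y)/b_k$. The first term is at most $1/\beta(x_{k_0})\le\eta$. For the second one, we use $x_l\le2^lb_k$ for $l\le k$.
\begin{itemize}
\item If $y<x_{k_0}$, it is at most $2^{k_0}/\beta(x_{k_0})\le\eta$.
\item If $x_l\le y<x_{l+1}$ with $k_0\le l<k$, it is at most $2^{l+1}/\beta(x_l)\le2\eta$.
\item If $y\ge x_k$, it vanishes.
\end{itemize}

Finally, $(b_k)$ and $(v_k)$ are non-decreasing, so
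\[
f_{k+1}-f_k\le\frac1{v_{k+1}}\int_{x_k}^{x_{k+1}}\frac{\diff y}{\beta(y)}\le\frac{2^{k+1}}{\beta(x_k)}.
\]
If $x\ge-g(0)$, then $x+b_{k_0}\ge0$ and $f_{k_0}(x)\le x_{k_0}/(v_{k_0}\beta(x_{k_0}))$. This gives (d).
\end{proof}

\subsection{Proof of Theorem~\ref{th:explo}}\

\smallskip
\noindent\textsc{Step 1. Reduction to one component.}
Let $H$ be the component of the cycle, and let $U$ be the set of neurons outside $H$ from which $H$ can be reached. Consider the event that, for all $j\in U$, the process $\cP_j$ has no point in $(0,\beta_j^*(X_j(0)^+)]\times(0,\delta]$. It has positive probability and is independent of $(\cP_i)_{i\in H}$.

The neurons of $U$ receive spikes only from $U$. On this event they are therefore silent, and $H$ evolves as an isolated network, until $\min(\delta,T_\infty)$. If the isolated network explodes before $\delta$, then $T_\infty\le\delta$. We may thus assume that $V=H$. All inputs to the cycle are then non-negative until $\delta$.

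\smallskip
\noindent\textsc{Step 2. An initial burst.}
Let $D=\max_i(v_{i,k_0}+g_i(0)+3x_{i,k_0})$. Choose an integer $n\ge2^{k_0}$ with $cn^{q_i}\delta/8\ge D$ for all $i$. Let $B$ be the following event: the first $L(n+1)+1$ spikes of the network are emitted by $1,2,\dots,L,1,2,\dots,L,1$ in this cyclic order, the last one at a time $S\in(\delta/4,\delta/2)$ and all the others before $\delta/8$.

We check that $\P(B)>0$. Along such a sequence the first spike has a positive rate, because the initial state is active. A spike of $i$ from a non-negative potential leaves $X_i\ge-g_i(0)$, and this bound is preserved by the leak and by the inputs. By~\eqref{eq:Wlow} and induction, each later spike of the sequence is emitted from a positive potential, and so has a positive rate. The joint density of the first spike times and labels is the product of these rates and of the exponential of minus the integrated total rate. It is positive along all such sequences, so $\P(B)>0$.

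From now on we work conditionally on $B$. Since $A_i\ge n$ after time $\delta/8$,
\begin{equation}\label{eq:WD}
W_{e_i}(s)\ge D+c\int_S^sA_i(u)^{q_i}\diff u,\qquad S\le s<\min(\delta,T_\infty).
\end{equation}

\smallskip
\noindent\textsc{Step 3. A token on the cycle.}
At time $S$ we give a token to neuron $2$. Whenever the neuron holding the token fires, the token passes to the next neuron of the cycle. The arrival of the token at $i$ and its departure from $i$ form a pairing for $e_i$. After $Lr$ passages we thus have $A_i\ge r$ for all $i$.

Let $\zeta$ be the minimum of $\delta$, of $T_\infty$, and of the first time after $S$ at which a neuron of the cycle fires from a non-positive potential. On $[S,\zeta)$ we have $X_i\ge-g_i(0)$ for $1\le i\le L$. By~\eqref{eq:WD}, a neuron $i$ that receives the token has a potential at least $3x_{i,k_0}$. Since $\delta\le1$, its potential stays at least $x_{i,k_0}$ as long as it holds the token.

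We divide $[S,\zeta)$ into stages $k=k_0,k_0+1,\dots$ Stage $k$ begins with a \emph{waiting period} of length $\tau_k$. It continues with a \emph{running period}, which ends when the token has made $L2^{k+1}$ passages within that period. The token moves during both periods.

At the beginning of stage $k$ we have $A_i\ge2^k$. By~\eqref{eq:WD}, $W_{e_i}\ge c2^{q_ik}\tau_k\ge v_{i,k+1}$ from the end of its waiting period onwards. Together with $D\ge v_{i,k_0}$, this gives
\begin{equation}\label{eq:stage}
W_{e_i}\ge v_{i,k}\ \text{ during stage }k,\qquad W_{e_i}\ge v_{i,k+1}\ \text{ at the end of stage }k.
\end{equation}

\smallskip
\noindent\textsc{Step 4. A Lyapunov function.}
For $s$ in stage $k$, let $\theta(s)$ be the remaining waiting time. Let $\mu(s)$ be the number of passages still to be made in the running period; it equals $L2^{k+1}$ during the waiting period. Let $\chi_i(s)$ be $1$ if $i$ holds the token and $0$ otherwise. Define the non-negative right-continuous process
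\begin{multline*}
Z(s)=\sum_{i=1}^Lf_{i,k}\bigl(X_i(s)-v_{i,k}\chi_i(s)\bigr)+\theta(s)+2^{-k}\rho_k\,\mu(s)\\
+\sum_{l>k}(2\rho_{l-1}+\tau_l+2L\rho_l).
\end{multline*}
If a spike from a non-positive potential occurs at $\zeta$, we set $Z(\zeta)=Z(\zeta-)$. At time $S$, the argument of each $f_{i,k_0}$ is at least $-g_i(0)$. Lemma~\ref{lem:test}(d) then gives $Z(S)\le(2L+3)\eta$.

The drift of $Z$ is its speed between spikes plus the sum of its possible jumps, each multiplied by its rate. Inputs can only lower the functions $f_{i,k}$, so spikes of neurons outside the cycle give a non-positive contribution. The other contributions are as follows.
\begin{itemize}
\item The leak contributes at most $3L\eta\le1/8$, by Lemma~\ref{lem:test}(c).

\item The spikes of neurons of the cycle that do not hold the token contribute at most $1/8$ in total, by Lemma~\ref{lem:test}(a).

\item The term $\theta$ contributes $-1$ during a waiting period.

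\item Suppose that the holder $i$ fires from $x$, and that this spike does not end the stage. The term of $i$ changes from $f_{i,k}(x-v_{i,k})$ to $f_{i,k}(x-g_i(x))$. The term of $i+1$ does not increase, since its argument changes by $W_{e_{i+1}}-v_{i+1,k}\ge0$. By Lemma~\ref{lem:test}(b), the contribution is non-positive, and it is at most $-1/2$ if $x<x_{i,k}$. In a running period $\mu$ also decreases by one, which contributes $-\beta_i(x)2^{-k}\rho_k\le-1$ if $x\ge x_{i,k}$. In a running period the contribution is therefore always at most $-1/2$.

\item Suppose that the spike of the holder $i$ ends the stage. Put $y_i=x-g_i(x)$ and $y_j=X_j(s-)$ for $j\ne i$. By~\eqref{eq:stage} and Lemma~\ref{lem:test}(d), the first sum in $Z$ after the jump is at most
\[
\sum_{j=1}^Lf_{j,k+1}(y_j)\le\sum_{j=1}^Lf_{j,k}(y_j)+2\rho_k.
\]
The new values of $\theta$ and $\mu$ add $\tau_{k+1}+2L\rho_{k+1}$. This amount and the excess $2\rho_k$ are cancelled by the removal of the term $l=k+1$ from the last sum. The bound $-1/2$ of the previous item still holds.
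\end{itemize}
The drift of $Z$ is thus at most $-1/4$ on $[S,\zeta)$.

\smallskip
\noindent\textsc{Step 5. Conclusion.}
Let $\zeta_N=\min(\zeta,s_N)$ for $N>L(n+1)$. On $[S,\zeta_N]$ there are at most $N$ spikes and $N$ stages, and $Z$ is bounded by a deterministic constant. Compensating the jumps gives
\[
0\le\E[Z(\zeta_N)\mid B]\le(2L+3)\eta-\tfrac14\E[\zeta_N-S\mid B].
\]
By monotone convergence, $\E[\zeta-S\mid B]\le4(2L+3)\eta$.

Since $\delta-S\ge\delta/2$, the conditional probability that $\zeta=\delta$ is at most $2/\delta$ times this expectation. Spikes of the cycle from non-positive potentials have a total rate at most $\sum_i\beta_i^*(0)$. The conditional probability that such a spike occurs at $\zeta$ is therefore at most $\sum_i\beta_i^*(0)$ times the same expectation. By~\eqref{eq:eta},
\[
\P(T_\infty=\zeta<\delta\mid B)\ge1/2.
\]

It remains to prove the last assertion of the theorem. In that setting, after Step~1 the network is the cycle itself. On $B$, every neuron other than the holder has potential $0$ during $[S,\zeta)$. Only the holder fires in this interval, so each pair $(\cN_{i-1},\cN_i)$ is alternating before $\zeta$. The proof uses Relation~\eqref{eq:lower} only for these trains and for those of Step~2, which are also alternating. \qed

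\subsection{Proof of Theorem~\ref{th:main}}

If $I_q(\beta,g)=\infty$, Lemma~\ref{lem:series} shows that condition (a) of Theorem~\ref{th:exist} holds with $F=E_H$ for each component $H$ with more than one neuron.

If $I_q(\beta,g)<\infty$, apply Theorem~\ref{th:explo} to any cycle. Its condition (c) follows from~\eqref{eq:lower}, because $W_e(0)>g(0)\ge0$ for every recurrent synapse. \qed

\section{Examples of Plastic Networks}\label{sec:examples}

\subsection{Critical Activation Functions}

For a full reset, the first integral in $I_q$ dominates the second. For a bounded drop, the first integral is finite. The condition $I_q(\beta,g)=\infty$ thus becomes
\begin{equation}\label{eq:simple}
\int_1^\infty\frac{\diff x}{[x\beta(x)]^{r/(r+1)}}=\infty,\qquad
r=\begin{cases}q&\text{for a full reset,}\\q+1&\text{for a bounded drop.}\end{cases}
\end{equation}
In the scale $\beta(x)\asymp x^p(\log x)^s$, the fastest growth satisfying~\eqref{eq:simple} is as follows.
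\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
\text{Order}&\text{Full reset}&\text{Bounded drop}\\\hline
q=1&x(\log x)^2&x^{1/2}(\log x)^{3/2}\\
q=2&x^{1/2}(\log x)^{3/2}&x^{1/3}(\log x)^{4/3}\\
q=3&x^{1/3}(\log x)^{4/3}&x^{1/4}(\log x)^{5/4}
\end{array}
\]
By Lemma~\ref{lem:series}, the test depends on $\beta$ and $1+g$ only up to constant factors. If $\beta(x)\asymp x^p$ and $1+g(x)\asymp x^\gamma$ with $0\le\gamma\le1$, it follows that
\[
I_q(\beta,g)=\infty\quad\Longleftrightarrow\quad p\le\max\left(\frac\gamma q,\frac1{q+1}\right).
\]
For power laws and full resets, the heterogeneous case can also be decided.

\begin{corollary}
Assume that each recurrent neuron $i$ is monotone, has a full reset and satisfies $\beta_i(x)\asymp x^{p_i}$. Assume that each recurrent synapse $e$ has an order $q_e>0$, and that the initial state is active on every cycle. Then a global solution exists if and only if every cycle contains a synapse $e=(j,i)$ with $p_iq_e\le1$.
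\end{corollary}

\begin{proof}
If the condition holds, these synapses form a cut of each component with more than one neuron. For such a synapse and $n\ge1$, either $x\ge n^{q_e}$ and $\bar g_i(x)/n^{q_e}\ge1$, or $x<n^{q_e}$ and $\beta_i(x)\le Cn$. Hence $\Delta_{i,q_e}(n)$ is bounded away from $0$, and Theorem~\ref{th:exist} applies. If the condition fails, some cycle satisfies the assumptions of Theorem~\ref{th:explo}.
\end{proof}

\subsection{Pair-Based and Triplet-Based Models}

We recall these rules from~\cite{RV}. A pair of spike times $u<v$ has \emph{type}~$1$ if $u$ is pre-synaptic and $v$ is post-synaptic, and \emph{type}~$2$ in the opposite case. Each \emph{selected} pair of type $l$ adds the mass $\Phi_{a,l}(v-u)$ to $\Gamma_a$ at time $v$.
\begin{itemize}
\item The \emph{all-to-all} rule selects all pairs.
\item The nearest neighbor \emph{symmetric} rule selects a pair if $u$ is the last spike of its train before $v$.
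\item The nearest neighbor \emph{reduced} rule selects a pair if neither train has a spike in $(u,v)$.
\item The \emph{triplet} rule selects all pairs and multiplies the mass by the factor $1+\sum_s\Psi_{a,l}(v-s)$. The sum is over the spikes $s<v$ of the train containing $v$.
\end{itemize}
The functions $\Phi_{a,l}$ and $\Psi_{a,l}$ are assumed to be non-negative, bounded and Lipschitz on $\R_+$, as exponential STDP curves are. Set $\Phi_l=\Phi_{p,l}-\Phi_{d,l}$ and
\[
\kappa=\Phi_1(0)+\Phi_2(0),\qquad
\kappa_T=\sum_{l=1}^2\bigl(\Psi_{p,l}(0)\Phi_{p,l}(0)-\Psi_{d,l}(0)\Phi_{d,l}(0)\bigr).
\]
For a Hebbian rule, $\Phi_{p,2}=\Phi_{d,1}=0$, and $\kappa$ is the amplitude of potentiation minus that of depression. A rule is \emph{additive} if $M(\omega_p,\omega_d,w)=\omega_p-\omega_d$, with weights in $\R$.

\begin{proposition}[Orders of Classical Rules]\label{prop:orders}\
\begin{enumerate}
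\item If $M(\omega_p,\omega_d,w)\le C(1+\omega_p)$, the two nearest neighbor rules have upper order $1$, the all-to-all rule has upper order $2$, and the triplet rule has upper order $3$.
\item The additive reduced rule has order $1$ if $\kappa>0$, and upper order $0$ if $\kappa\le0$.
\item If $\Phi_1(0)>0$ and $\Phi_2\ge0$ near $0$, the additive symmetric and all-to-all rules have orders $1$ and $2$ respectively.
\item If $\kappa>0$, these two rules satisfy~\eqref{eq:lower} for alternating trains, with $q=1$ and $q=2$ respectively. If $\kappa_T>0$, so does the additive triplet rule, with $q=3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Counting pairs and triples gives $\Gamma_p(m)((0,t])\le CN_m(t)^q$ for the stated values of $q$. Since $\Omega_p(t)\le\Omega_p(0)+\Gamma_p(m)((0,t])$, assertion (a) follows.

For an additive pair-based rule and almost every $t$,
\begin{equation}\label{eq:wprime}
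w[m]'(t)=(\Omega_p(0)-\Omega_d(0))\ee^{-\alpha t}+\sum\ee^{-\alpha(t-v)}\Phi_{l}(v-u).
\end{equation}
The sum is over the selected pairs with $v\le t$, and $l$ is the type of the pair. Let $P_l$ be the number of these pairs of type $l$, and write $A=A_m(t)$. Given $\eps>0$, there is $\delta>0$ such that, for $t\le\delta$, each term of the sum is within $\eps$ of $\Phi_l(0)$.

For the reduced rule the types of successive pairs alternate, so $P_1=A$ and $|P_2-A|\le1$ for all trains. On alternating trains, the symmetric rule selects the same pairs, and the all-to-all rule has $P_l=A^2/2+O(A+1)$. In these three cases, if $\kappa>2\eps$,
\[
w[m]'(t)\ge(\kappa-2\eps)\frac{A^q}{q}-C(1+A)^{q-1}\ge cA^q-C',\qquad t\le\delta.
\]
For the triplet rule on alternating trains, there are $A^3/3+O(A^2+1)$ triples $(u,s,v)$ of each type, and the pairs alone contribute $O(A^2+1)$. The same bound then holds with $\kappa_T$ and $q=3$. This proves (d) and the first part of (b).

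Under the assumptions of (c), the terms of type $2$ are non-negative for small $t$. For all trains, $P_1\ge A$ for the symmetric rule and $P_1\ge A^2/2$ for the all-to-all rule. This proves (c).

Finally, consider the reduced rule with $\kappa\le0$. Group the successive pairs two by two, leaving at most one pair aside. A group $(u,v),(u',v')$ contains one pair of each type. By the Lipschitz property, it contributes to~\eqref{eq:wprime} at most
\[
\kappa\ee^{-\alpha(t-v')}+C(v'-u)\le C(v'-u).
\]
The intervals $(u,v')$ of different groups are disjoint. Hence $w[m]'(t)\le C(1+t)$, and the upper order is $0$.
\end{proof}

Theorem~\ref{th:main}, Theorem~\ref{th:exist}(b) and Proposition~\ref{prop:orders}(b) give the following classification on an arbitrary graph.

\begin{corollary}[Reduced Rule]
Assume that the graph has a cycle, and that the recurrent neurons are monotone with the same functions $(\beta,g)$, with $g$ unbounded. Assume that the recurrent synapses follow the same additive reduced rule, and that the initial state is active on every cycle. Then $\P(T_\infty<\infty)>0$ if and only if $\kappa>0$ and $I_1(\beta,g)<\infty$.
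\end{corollary}

\subsection{Rings}

A \emph{ring} is a network whose recurrent synapses form a single cycle. Its other neurons and synapses are arbitrary.

\begin{proposition}\label{prop:ring}
Consider a ring whose recurrent neurons are monotone with a full reset, with an initial state active on the cycle. Assume that the recurrent synapses follow the same additive pair-based rule, with $\kappa\ne0$. Let $q=2$ for the all-to-all rule and $q=1$ for the nearest neighbor rules. Then $\P(T_\infty<\infty)>0$ if and only if $\kappa>0$ and
\[
\int_1^\infty\frac{\diff x}{[x\beta_i(x)]^{q/(q+1)}}<\infty\quad\text{for every recurrent neuron }i.
\]
For the additive triplet rule with $\kappa_T>0$, explosion has positive probability if and only if these integrals are all finite for $q=3$.
\end{proposition}

\begin{proof}
Let $\kappa>0$, or $\kappa_T>0$ for the triplet rule. If all the integrals are finite, use Proposition~\ref{prop:orders}(d) and the last assertion of Theorem~\ref{th:explo}. If the integral of neuron $i$ is infinite, use Proposition~\ref{prop:orders}(a), Lemma~\ref{lem:series} and Theorem~\ref{th:exist} with the cut $F=\{(i-1,i)\}$.

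Let $\kappa<0$. The reduced rule is covered by Proposition~\ref{prop:orders}(b) and Theorem~\ref{th:exist}(b). For the two other pair-based rules, consider an explosive sample path as in Section~\ref{sec:approach}. The component $H$ is necessarily the cycle.

Take two consecutive spikes of a neuron $i$ after $t_*$. If the second one is emitted from a positive potential, then $i-1$ has fired between them. By~\eqref{eq:low}, it follows that $\cN_i((0,t])\le\cN_{i-1}((0,t])+O(1)$ for $t<T_\infty$. Going around the cycle, all these counts are equal to $n(t)+O(1)$, where $n(t)=\cN_1((0,t])\to\infty$ as $t\uparrow T_\infty$.

Each recurrent synapse then has $n(t)^q/q+O(n(t)^{q-1})$ selected pairs of each type. For any fixed $\eps>0$, only $O(n(t)^{q-1})$ of them begin before $T_\infty-\eps$. Relation~\eqref{eq:wprime} gives
\[
W_e'(t)=(\kappa/q+o(1))\,n(t)^q\qquad\text{as }t\uparrow T_\infty.
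\]
The recurrent weights are therefore bounded above on $[0,T_\infty)$. In Lemma~\ref{lem:key}, the sequence $x_k^+=\bar g_{i_k}(x_k)$ is then bounded, which contradicts $x_k\to\infty$.
\end{proof}

\subsection*{An Explosive Network of Two Neurons}

Take two neurons connected in both directions, with
\[
\beta(x)=(1+x)^+,\qquad g(x)=x^+,\qquad X_i(0)=0,\qquad W_e(0)=1.
\]
Let both synapses follow the additive Hebbian all-to-all rule with
\[
\Phi_{p,1}(s)=B_p\ee^{-\gamma_ps},\qquad\Phi_{d,2}(s)=B_d\ee^{-\gamma_ds},
\]
where $B_p>B_d\ge0$ and $\gamma_p,\gamma_d>0$. The functions $\beta$, $g$ and $M$ satisfy Assumptions~A of~\cite{RV}. Here $\kappa>0$ and $\int_1^\infty x^{-4/3}\diff x<\infty$. By Proposition~\ref{prop:ring}, this network has no global solution.

The conclusion holds even if $B_p/\gamma_p<B_d/\gamma_d$, that is, when depression dominates the integral of the STDP curve. With the same curves and either nearest neighbor rule, the network has a unique global solution, since $\int_1^\infty\diff x/x=\infty$.

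\appendix

\section{The Discrete Form of the Integral Test}\label{ap:series}

We prove Lemma~\ref{lem:series}. For $r>0$ and a continuous non-decreasing function $G\ge1$ on $[1,\infty)$, set
\[
\cJ(G,r)=\int_1^\infty\beta^{-r/(r+1)}\diff\bigl(G^{1/(r+1)}\bigr).
\]
Then $I_q(\beta,g)=(q+1)\cJ(1+g,q)+(q+2)\cJ(\mathrm{id},q+1)$. Below, $(G,r)$ stands for either of these two pairs.

\medskip
\noindent\emph{(a) implies (b).}
It is enough to find, for each pair $(G,r)$, a non-decreasing sequence $(x_k)$ in $[1,\infty)$ such that
\begin{equation}\label{eq:one}
\sum_k\left(\frac{2^k}{\beta(x_k)}+\frac{G(x_k)}{2^{rk}}\right)<\infty.
\end{equation}
Indeed, the minimum of the two sequences then satisfies (b).

The second integral in $I_q$ is finite, so $\beta$ is unbounded. If $G$ is bounded, any non-decreasing sequence in $[1,\infty)$ with $\beta(x_k)\ge4^k$ is suitable.

If $G$ is unbounded, choose $1=y_0<y_1<\cdots$ with $G(y_n)=2^nG(1)$, and set
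\[
\nu_n=(2^n\beta(y_n))^{1/(r+1)},\qquad u_n=\frac{\nu_n}{\beta(y_n)}=\frac{2^n}{\nu_n^r}.
\]
The part of $\cJ(G,r)$ over $[y_{n-1},y_n]$ is at least $(1-2^{-1/(r+1)})u_n$, so $\sum_nu_n<\infty$. The sequence $(\nu_n)$ increases to infinity. Put $x_k=y_{n+1}$ when $\nu_n\le2^k<\nu_{n+1}$, and $x_k=1$ when $2^k<\nu_0$. Summing two geometric series, the indices $k$ with $\nu_n\le2^k<\nu_{n+1}$ contribute to~\eqref{eq:one} at most
\[
\frac{2\nu_{n+1}}{\beta(y_{n+1})}+\frac{2^{n+1}G(1)}{(1-2^{-r})\nu_n^r}=2u_{n+1}+\frac{2G(1)}{1-2^{-r}}\,u_n.
\]
This is summable in $n$.

\medskip
\noindent\emph{(b) implies (c).}
This follows from $\bar g\le g$ on $\R_+$.

\medskip
\noindent\emph{(c) implies (a).}
Choose $x_k$ realizing the infimum in $\Delta_{i,q}(2^k)$ up to $2^{-k}$. Then $\beta(x_k)\to\infty$, so $x_k\to+\infty$, and $x_k\ge1$ for all $k$ beyond some $k_1$. Since $g$ is $1$-Lipschitz, $g\le g(0)+\bar g$ on $\R_+$. Hence the series~\eqref{eq:one}, restricted to $k\ge k_1$, converges for both pairs $(G,r)$.

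The intervals $[x_k,x_{k+1}]$ with $k\ge k_1$ and $x_k<x_{k+1}$ cover $[x_{k_1},\infty)$. The part of $\cJ(G,r)$ over such an interval is at most
\[
\frac{G(x_{k+1})^{1/(r+1)}}{\beta(x_k)^{r/(r+1)}}
=\left(\frac{2^k}{\beta(x_k)}\right)^{\frac r{r+1}}\left(\frac{G(x_{k+1})}{2^{rk}}\right)^{\frac1{r+1}}
\le\frac{2^k}{\beta(x_k)}+\frac{G(x_{k+1})}{2^{rk}}.
\]
These bounds are summable. The part over $[1,x_{k_1}]$ is finite because $\beta(1)>0$. Thus $\cJ(G,r)<\infty$ for both pairs, and $I_q(\beta,g)<\infty$. \qed

\end{document}
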